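\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Minimax Error of Likelihood Based Tracking of a Time Varying Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Independent observations are drawn from a known model whose $d$-dimensional parameter moves by at most $K$ at each step. The negative log-likelihood is $\ell$-strongly convex with an $L$-Lipschitz gradient. For $d\ge4$ and all $\ell$, $L$ and $K$, we determine the smallest mean-square tracking error that can be guaranteed, up to powers of $\ln(2dL/\ell)$. As $K$ grows the error passes through four regimes: $(dK/\ell)^{2/3}$, $dK\sqrt L/\ell$, $(dK\sqrt L)^{2/3}/\ell$ and $d/\ell$. The upper bound improves on the known guarantees for stochastic gradient descent by a power of $L/\ell$. The lower bound shows that a model can be much harder to track than a Gaussian model that has less Fisher information everywhere.
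\end{abstract}

\section{Introduction}

If the parameter of a statistical model drifts, old observations reduce the variance of an estimator but increase its bias. The usual compromise is stochastic gradient descent (SGD) with a constant step, whose tracking error has been bounded in many settings, see for example \cite{Belitser}, \cite{Wilson} and \cite{Cutler}. For an $\ell$-strongly convex objective with gradient noise of variance $\sigma^2$ and a minimizer moving at speed $K$, the mean-square error bound of \cite{Cutler} is at best of order $(K\sigma^2/\ell^2)^{2/3}$. Lower bounds for general stochastic objectives appear in \cite{Sahu} and \cite{Sarkar}. In such problems the noise and the curvature are unrelated.

Lanconelli and Lauria \cite{LL} pointed out that a log-likelihood is a special kind of objective, because the information identity ties the noise to the curvature. They assume only that the curvature lies between $\ell$ and $L$, deduce that the score has variance at most $dL$, and bound the error of SGD. They also ask when their recursion improves on the maximum likelihood estimator (MLE) computed from the last observation alone. Error bounds for more general explicit and implicit score driven filters, in the sense of \cite{Creal}, were later obtained in \cite{Donker}, and local efficiency in a continuous time limit is studied in \cite{Livieri}. These results concern given recursions. To our knowledge it has remained open how much the likelihood structure is worth, that is, what the best filter can guarantee under the assumptions of \cite{LL}.

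We answer this question up to logarithmic factors. The natural guess is that the worst model is the Gaussian one with Fisher information $\ell$, for which the error is $\min\{d/\ell,(dK/\ell)^{2/3}\}$. The guess gives the right order for very slow and for very fast drift, and fails in between. There, small movements in directions of high curvature can cancel the evidence of a large movement in a direction of low curvature. This produces two further regimes, in one of which the error is linear in $K$.

The matching upper bound rests on a regularity property that costs no extra assumption. Although nothing is assumed about third derivatives, the Fisher information $I$ is automatically stable on small balls. On such a ball the density is linear in the parameter up to an error governed by $I^{1/2}$. Our filter runs a score driven smoother inside each ball, and then chooses among the balls by tests that are insensitive, to first order, to the errors of the smoothers.

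Several tools are borrowed. Estimation by tests between the cells of a net is due to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}, and our selection rule has the form used in \cite{BBS}. Lemma \ref{mle} is a variational argument in the style of \cite{Zhang}, and we use the median device described in \cite{HS}. The stability of $I$ resembles the self-concordance property of \cite{Bach}. The lower bound adapts two ideas from functional estimation: bumps below the noise level \cite{INK} and priors with matching moments \cite{LNS}.

Section 2 contains the assumptions, the main theorem and its consequences for SGD and for the one observation MLE. Section 3 contains the proof.

\section{Statement of the main result}

A \emph{model} is a family $\{p(\cdot|\lambda)\}_{\lambda\in\R^d}$ of positive probability densities on $\R^m$, where $m$ is arbitrary. We observe independent random vectors $X_t\sim p(\cdot|\lambda_t^*)$, $t\in\mathbb N$, where the path $\{\lambda_t^*\}$ is deterministic and unknown. A \emph{filter} is a sequence of measurable functions $\hat\lambda_t$ of $X_1,\dots,X_t$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\preceq$ for the order of symmetric matrices.

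\begin{assumption}[Curvature of the log-likelihood]\label{curv}
For every $x$ the map $\lambda\mapsto\ln p(x|\lambda)$ is of class $C^2$, and
\[
\ell I_d\preceq-\nabla^2_\lambda\ln p(x|\lambda)\preceq LI_d,\qquad\lambda\in\R^d .
\]
\end{assumption}

\begin{assumption}[Bounded drift]\label{drift}
$\|\lambda_{t+1}^*-\lambda_t^*\|\le K$ for every $t$.
\end{assumption}

These are the hypotheses of \cite{LL}. The interchange of derivatives and expectations that is also assumed there follows from Assumption \ref{curv}. For $0<\ell\le L$ and $K>0$ define
\[
\mathcal R(d,\ell,L,K):=\sup_{p}\ \inf_{\hat\lambda}\ \sup_{\lambda^*}\ \limsup_{t\to\infty}\E\|\hat\lambda_t-\lambda_t^*\|^2,
\]
where the model and the path satisfy the two assumptions and the infimum runs over all filters. Set $\kappa:=L/\ell$ and
\[
\Phi:=\frac1\ell\min\Big\{d,\ (dK\sqrt\ell)^{2/3}+\min\big\{dK\sqrt L,\ (dK\sqrt L)^{2/3}\big\}\Big\}.
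\]

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following hold.

(a) For every $d\ge1$ and every model satisfying Assumption \ref{curv} there is a filter such that, for all paths satisfying Assumption \ref{drift} and all $t\ge t_0(d,\ell,L,K)$,
\[
\E\|\hat\lambda_t-\lambda_t^*\|^2\le C(1+\ln\kappa)^{7/2}\,\Phi .
\]
In particular $\mathcal R(d,\ell,L,K)\le C(1+\ln\kappa)^{7/2}\Phi$.

(b) For every $d\ge4$,
\[
\mathcal R(d,\ell,L,K)\ge c\,(\ln 2d\kappa)^{-5}\,\Phi .
\]
\end{theorem}

Up to a factor of two, $\Phi$ is given by the following table.

\begin{center}
\begin{tabular}{ll}
\toprule
Size of the drift & Mean-square error\\
\midrule
$dK\sqrt L\le1/\kappa$ & $(dK/\ell)^{2/3}$\\
$1/\kappa\le dK\sqrt L\le1$ & $dK\sqrt L/\ell$\\
$1\le dK\sqrt L\le d^{3/2}$ & $(dK\sqrt L)^{2/3}/\ell$\\
$d^{3/2}\le dK\sqrt L$ & $d/\ell$\\
\bottomrule
\end{tabular}
\end{center}

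\begin{remark}
The bound of \cite{LL} on the mean-square error has order $K^2\kappa^2+d\kappa/\ell$. The bound of \cite{Cutler}, with $\sigma^2=dL$, is at best of order $\kappa^{2/3}(dK/\ell)^{2/3}$. In the first three regimes the latter exceeds $\Phi$ by a factor whose order lies between $\kappa^{1/3}$ and $\kappa^{2/3}$. Letting $K\to0$ in a fixed model reaches only the first regime.
\end{remark}

\begin{remark}
Lemma \ref{mle} below shows that the one observation MLE has error at most $Cd(1+\ln\kappa)/\ell$. Theorem \ref{main} therefore settles the worst-case form of the question raised in \cite{LL}. For $d\ge4$, and up to logarithms, past observations improve the guarantee exactly when $K$ is small compared with $\sqrt{d/L}$. In the Gaussian model with information $\ell$ the threshold is $\sqrt{d/\ell}$.
\end{remark}

\begin{remark}
The filter in (a) uses the values of $\ell$, $L$ and $K$. In the first two regimes it searches a net of size exponential in $d$, and we make no claim of computational efficiency. The powers of the logarithms are not optimized. We do not know whether (b) holds for $d=2,3$.
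\end{remark}

\begin{example}
The recursion $\lambda_{t+1}=\lambda_t+\alpha\nabla_\lambda\ln p(X_t|\lambda_t)$ misses the minimax error by a power of $\kappa$, whatever the step $\alpha>0$. Let $d\ge2$, $\kappa\ge4$, $\lambda_t^*=tKe_1$, and let $X_t$ be Gaussian with mean $\lambda_t^*$ and covariance $\mathrm{diag}(1/\ell,1/L,\dots,1/L)$. The variance of $\lambda_t$ stays bounded only if $\alpha<2/L$. The limiting bias of $\lambda_{t+1}$ then has norm $K(1/(\alpha\ell)-1)\ge K\kappa/4$. For $K=1/(d\sqrt L)$ the error is thus at least $\kappa/(16d^2\ell)$, while $\Phi\le2/\ell$.
\end{example}

\begin{example}
For $d=1$ the constant $L$ plays no role. Let $\tilde\lambda$ be the MLE from the last $n$ observations and let $\lambda^+$ be the largest value of the path at those times. If $\tilde\lambda>\lambda^++r$ with $r>0$, concavity gives
\[
\prod_s\frac{p(X_s|\lambda_s^*+r)}{p(X_s|\lambda_s^*)}\ge\prod_s\frac{p(X_s|\lambda^++r)}{p(X_s|\lambda^+)}\ge1 .
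\]
By Markov's inequality for the square root and \eqref{aff} below, this has probability at most $e^{-n\ell r^2/8}$. The other tail is symmetric, so the error is at most $C((n-1)^2K^2+1/(n\ell))$. The best $n$ gives the Gaussian rate $\min\{1/\ell,(K/\ell)^{2/3}\}$. Some restriction on $d$ in (b) is therefore necessary.
\end{example}

\section{Proof of the main result}

We replace $\lambda$ by $\sqrt L\lambda$. The curvature then lies between $\gamma:=1/\kappa$ and $1$, and the drift is at most $\varepsilon:=K\sqrt L$. The original squared error multiplied by $\ell$ becomes $\gamma\|\hat\lambda_t-\lambda_t^*\|^2$, and it must be compared with
\begin{equation}\label{target}
\ell\Phi=\min\Big\{d,\ (d\varepsilon\sqrt\gamma)^{2/3}+\min\{d\varepsilon,(d\varepsilon)^{2/3}\}\Big\}.
\end{equation}
Put $\Lambda:=1+\ln\kappa$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

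\subsection{Automatic regularity}

Write $p_a=p(\cdot|a)$, and let $P_a$ and $\E_a$ be the corresponding law and expectation. Let $g_a=\nabla\ln p_a$ and $H_a=-\nabla^2\ln p_a$. Assumption \ref{curv} gives
\begin{equation}\label{sand}
e^{\langle g_a,\xi\rangle-\|\xi\|^2/2}\le\frac{p_{a+\xi}}{p_a}\le e^{\langle g_a,\xi\rangle},
\qquad\text{hence}\qquad
\E_ae^{\langle g_a,\xi\rangle}\le e^{\|\xi\|^2/2}.
\end{equation}
Together with $\|g_{a+\xi}-g_a\|\le\|\xi\|$, these bounds justify every differentiation under the integral sign below. In particular $\E_ag_a=0$ and
\[
I(a):=\E_a[g_ag_a^\top]=\E_aH_a,\qquad\gamma I_d\preceq I(a)\preceq I_d .
\]
Strong concavity gives $\sqrt{p_ap_b}\le e^{-\gamma\|a-b\|^2/8}p_{(a+b)/2}$, so the Hellinger distance satisfies
\begin{equation}\label{aff}
h^2(a,b):=1-\int\sqrt{p_ap_b}\ \ge\ 1-e^{-\gamma\|a-b\|^2/8}.
\end{equation}
Given $\rho>0$, let $B_z$ be the closed ball of centre $z$ and radius $\rho$. Define
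\[
Q_z(\xi):=\langle\xi,I(z)^{1/2}\xi\rangle,\qquad r_{a,b}:=\frac{p_b}{p_a}-1-\langle g_a,b-a\rangle .
\]
Note that $\E_ar_{a,b}=0$.

\begin{lemma}\label{reg}
There are absolute constants $c_0\le1/2$ and $C_0$ such that, if $\rho\le c_0/\sqrt\Lambda$ and $a,b\in B_z$, then
\begin{gather}
\tfrac12I(z)\preceq I(a)\preceq2I(z),\qquad\E_b[g_ag_a^\top]\preceq CI(a),\label{stable}\\
\|r_{a,b}\|_{L^2(P_a)}\le C_0\sqrt\Lambda\,Q_z(b-a).\label{flat}
\end{gather}
\end{lemma}

\begin{proof}
Let $R_b=g_bg_b^\top-H_b$, so that $\nabla^2p_b=p_bR_b$. We first show that for unit vectors $u,v$ and $\|b-a\|\le1/\sqrt\Lambda$,
\begin{equation}\label{mom}
\E_b\Big[\frac{p_b}{p_a}\langle u,R_bv\rangle^2\Big]\le C\Lambda\langle u,I(b)u\rangle .
\end{equation}
By \eqref{sand}, $p_b/p_a\le\exp(\langle g_b,b-a\rangle+1/2)$. Consider the event where $|\langle g_b,v\rangle|\le2\sqrt\Lambda$ and $|\langle g_b,b-a\rangle|\le2$. Since $\langle u,H_bv\rangle^2\le\langle u,H_bu\rangle$, on this event the integrand is at most $C\Lambda\langle g_b,u\rangle^2+C\langle u,H_bu\rangle$, whose mean has the required size. By \eqref{sand} the complement has probability at most $4e^{-2\Lambda}\le4\gamma^2$, and the integrand has second moment at most $C$. By Cauchy--Schwarz the complement contributes at most $C\gamma\le C\langle u,I(b)u\rangle$. This proves \eqref{mom}. The same truncation, applied to $\E_a[e^{\langle g_a,b-a\rangle}\langle g_a,u\rangle^2]$, proves the second part of \eqref{stable}.

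The derivative of $b\mapsto\langle u,I(b)u\rangle$ in the direction $v$ is
\[
\E_b\big[\langle g_b,u\rangle\big(\langle u,R_bv\rangle-\langle u,H_bv\rangle\big)\big].
\]
By Cauchy--Schwarz and \eqref{mom} with $a=b$, its absolute value is at most $C\sqrt\Lambda\langle u,I(b)u\rangle$. Integrating along a segment gives the first part of \eqref{stable}, provided $c_0$ is small.

For \eqref{flat}, let $\xi=b-a$, $b_\theta=a+\theta\xi$ and $\|f\|_{L^2(P_a)}\le1$. Taylor's formula gives
\[
\E_a[fr_{a,b}]=\int_0^1(1-\theta)\langle\xi,T_\theta\xi\rangle\,d\theta,\qquad
T_\theta:=\E_a\Big[f\,\frac{p_{b_\theta}}{p_a}R_{b_\theta}\Big].
\]
The matrix $T_\theta$ is symmetric. By Cauchy--Schwarz, \eqref{mom} and \eqref{stable}, we have $\langle u,T_\theta v\rangle^2\le C\Lambda\langle u,I(z)u\rangle$ for all unit $u,v$. Maximizing over $v$ gives $T_\theta^2\preceq C\Lambda I(z)$. The square root is operator monotone, so
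\[
T_\theta\preceq(T_\theta^2)^{1/2}\preceq C\sqrt\Lambda\,I(z)^{1/2}.
\]
Taking the supremum over $f$ concludes the proof.
\end{proof}

\subsection{Maximum likelihood on a window}

\begin{lemma}\label{mle}
Let $\tilde\lambda$ maximize $\prod_{s=t-n+1}^tp_\lambda(X_s)$ over $\lambda$. Then
\[
\Big(\E\big(\gamma\|\tilde\lambda-\lambda_t^*\|^2\big)^2\Big)^{1/2}\le C\Big(\frac{d\Lambda}n+(n-1)^2\varepsilon^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L(\lambda)=\prod_sp_\lambda(X_s)/p_{\lambda_s^*}(X_s)$, and let $Y$ be the integral of $\mathcal L$ against $\mathcal N(\lambda_t^*,\frac2{n\gamma}I_d)$. Then $\E Y=1$. Put $e=\|\tilde\lambda-\lambda_t^*\|$. The Kullback--Leibler divergence of $\mathcal N(\tilde\lambda,\frac1nI_d)$ from that Gaussian is at most $n\gamma e^2/4+\frac d2\ln2\kappa$. By smoothness, the mean of $\ln\mathcal L$ under $\mathcal N(\tilde\lambda,\frac1nI_d)$ is at least $\ln\mathcal L(\tilde\lambda)-d/2$. By strong concavity, $\ln\mathcal L(\tilde\lambda)\ge\ln\mathcal L(\lambda_t^*)+n\gamma e^2/2$. Jensen's inequality now yields
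\[
\tfrac14n\gamma e^2\le\ln Y+\ln\frac1{\mathcal L(\lambda_t^*)}+\frac d2(1+\ln2\kappa).
\]
By \eqref{sand}, $\E[1/\mathcal L(\lambda_t^*)]\le\exp(n(n-1)^2\varepsilon^2)$. By Markov's inequality, the two random terms exceed $0$ and $n(n-1)^2\varepsilon^2$, respectively, by more than $x$ with probability at most $e^{-x}$. The claim follows.
\end{proof}

From now on $\tilde\lambda$ denotes this estimator with window length $\lceil(d\Lambda/\varepsilon^2)^{1/3}\rceil$. With $\varpi:=(d\varepsilon\Lambda)^{2/3}$ we get
\begin{equation}\label{pilot}
\Big(\E\big(\gamma\|\tilde\lambda-\lambda_t^*\|^2\big)^2\Big)^{1/2}\le C\min\{d\Lambda,\varpi\}.
\end{equation}
Let $c_1\le1$ be a small absolute constant, to be fixed in Lemma \ref{local}. If $d\varepsilon>c_1\Lambda^{-5/2}$, then $\varpi\le C\Lambda^{3/2}\min\{d\varepsilon,(d\varepsilon)^{2/3}\}$, and $\tilde\lambda$ already proves part (a). For the rest of the proof of (a) we assume
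\begin{equation}\label{small}
d\varepsilon\le c_1\Lambda^{-5/2}.
\end{equation}

\subsection{Tracking inside a small ball}

Set $j_0=\lceil\Lambda\rceil$, $q=3j_0+1\le7\Lambda$ and
\[
N=\Big\lfloor\min\Big\{\frac{c_1}{\varepsilon\Lambda^{5/2}},\Big(\frac d{\gamma\varepsilon^2\Lambda}\Big)^{1/3}\Big\}\Big\rfloor,\qquad n=2qN,\qquad\rho=2n\varepsilon .
\]
By \eqref{small}, $N\ge1$. Moreover
\begin{equation}\label{sizes}
\rho\le28c_1\Lambda^{-3/2},\qquad
\gamma\rho^2+\frac{d\Lambda}N\le C\Lambda^{7/2}\big(d\varepsilon+(d\varepsilon\sqrt\gamma)^{2/3}\big).
\end{equation}
We take $28c_1\le c_0$, so that Lemma \ref{reg} applies. Split the window $W=\{t-n+1,\dots,t\}$ into its residue classes modulo $q$, each of which has $2N$ elements. Class $0$ is kept for the next subsection. The others are used in $j_0$ rounds, three classes per round.

Fix $z\in\R^d$. We build estimates of $\lambda_s^*$, $s\in W$, which will be accurate if the path stays in $B_z$. Write $Q=Q_z$ and $M=I(z)=\sum_i\nu_ie_ie_i^\top$, with orthonormal $e_i$ and $\nu_i\in[\gamma,1]$. Define
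\[
\eta=\frac\rho{\sqrt{dN}},\qquad b_i=\min\Big\{N,\Big\lceil\frac1{\eta\sqrt{\nu_i}}\Big\rceil\Big\},\qquad
A_k=\sum_{i:\,b_i\ge k}\frac{e_ie_i^\top}{b_i}\quad(1\le k\le N).
\]
These weights average over $b_i$ observations in the direction $e_i$. We have
\begin{equation}\label{weights}
\sum_kA_k=I_d,\qquad\sum_k\|A_k\|\le1+\ln\frac{\max b_i}{\min b_i}\le C\Lambda .
\end{equation}

Start from $\mu_s^0=z$. Consider round $j$, a time $s\in W$ and one of the three classes of that round. On one side of $s$ (with $s$ included) the class has at least $N$ times. Call the nearest ones $s_1,\dots,s_N$, in order of distance from $s$, and set
\[
a_k=\mu^{j-1}_{s_k},\qquad Z_k=a_k+I(a_k)^{-1}g_{a_k}(X_{s_k}),\qquad Y=\sum_{k=1}^NA_kZ_k .
\]
Let $\bar Y$ be the projection of $Y$ on $B_z$ in the norm $Q^{1/2}$. The three classes give three such points. We let $\mu_s^j$ be a member of the closest pair, in the same norm. The output is $\mu_s(z):=\mu_s^{j_0}\in B_z$.

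\begin{lemma}\label{local}
If $c_1$ is small enough and $\lambda_s^*\in B_z$ for all $s\in W$, then
\[
\max_{s\in W}\E\big[Q_z(\mu_s(z)-\lambda_s^*)^2\big]\le C\Big(\gamma\rho^4+\frac{\rho^2d}N\Big).
\]
\end{lemma}

\begin{proof}
Fix $j$, $s$ and a class. Let $\E'$ denote expectation given the classes of the earlier rounds. Put $\theta_0=\lambda_s^*$ and $\theta_k=\lambda^*_{s_k}$, so that $\|\theta_k-\theta_{k-1}\|\le q\varepsilon=\rho/(4N)$. We have
\[
a+I(a)^{-1}\E_bg_a=b+I(a)^{-1}\E_a[g_ar_{a,b}],
\]
and Bessel's inequality gives $\|I(a)^{-1/2}\E_a[g_ar_{a,b}]\|\le\|r_{a,b}\|_{L^2(P_a)}$. By Lemma \ref{reg}, the conditionally independent vectors $Z_k$ therefore satisfy
\[
\|M^{1/2}(\E'Z_k-\theta_k)\|\le C\sqrt\Lambda\,Q(a_k-\theta_k),\qquad\mathrm{Cov}'(Z_k)\preceq CM^{-1}.
\]
We split $Y-\theta_0$ into three terms.

\emph{Drift.} This is $\sum_kA_k(\theta_k-\theta_0)=\sum_k(\sum_{l\ge k}A_l)(\theta_k-\theta_{k-1})$. The $i$-th eigenvalue of $\sum_{l\ge k}A_l$ lies in $[0,1]$. It vanishes unless $k\le b_i$, and in that case $\sqrt{\nu_i}\le2/(\eta k)$ (for $k=1$ use $\eta\le1$). The value of $Q$ at this term is therefore at most
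\[
\Big(\frac\rho{4N}\sum_{k\le N}\sqrt{\frac2{\eta k}}\Big)^2\le\frac{\rho^2}{2N\eta}\le\rho\sqrt{d/N}.
\]

\emph{Noise.} The $i$-th coordinate of $\sum_kA_k(Z_k-\E'Z_k)$ has conditional variance at most $C/(b_i\nu_i)$. The coordinates with $b_i<N$ contribute at most $C\eta d=C\rho\sqrt{d/N}$ to the mean of $Q$. Those with $b_i=N$ contribute at most $Cd/N$ to the mean of $\|M^{1/2}\cdot\|^2$.

\emph{Bias.} Since $A_k$ commutes with $M$,
\[
\Big\|M^{1/2}\sum_kA_k(\E'Z_k-\theta_k)\Big\|\le C\sqrt\Lambda\sum_k\|A_k\|\,Q(a_k-\theta_k).
\]

Let $y_1$ be the drift plus the noise in the coordinates with $b_i<N$. Let $y_2$ be the remaining noise plus the bias, and put $\xi=\bar Y-\theta_0$. Since $\theta_0\in B_z$, we have $\|\xi\|\le2\rho$, and the variational inequality of the projection gives
\[
Q(\xi)\le\langle y_1+y_2,M^{1/2}\xi\rangle\le\tfrac12Q(y_1)+\tfrac12Q(\xi)+2\rho\|M^{1/2}y_2\|.
\]
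Consequently
\begin{equation}\label{round}
\E'Q(\xi)\le C\rho\sqrt{d/N}+C\rho\sqrt\Lambda\sum_k\|A_k\|\,Q(a_k-\theta_k).
\end{equation}

Let $\xi_1,\xi_2,\xi_3$ be the errors of the three classes, which are conditionally independent. The closest pair contains one of the two best points, and its members are no farther apart than those two points. So, in the norm $Q^{1/2}$, the error of $\mu_s^j$ is at most three times the second largest error. Hence
\[
\E'Q(\mu_s^j-\lambda_s^*)^2\le81\sum_{i<i'}\E'Q(\xi_i)\,\E'Q(\xi_{i'})\le81\sum_i\big(\E'Q(\xi_i)\big)^2 .
\]
Put $\zeta_j=\max_s(\E Q(\mu_s^j-\lambda_s^*)^2)^{1/2}$. Minkowski's inequality, \eqref{weights} and \eqref{round} give
\[
\zeta_j\le C\rho\sqrt{d/N}+C\rho\Lambda^{3/2}\zeta_{j-1},
\]
with $C$ independent of $c_1$. By \eqref{sizes} we can fix $c_1$ so that the last coefficient is at most $1/2$. Since $\zeta_0\le\rho^2$ and $4^{-j_0}\le\gamma$, the lemma follows.
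\end{proof}

\subsection{Choosing the ball}

A likelihood comparison of $\mu_s(z)$ and $\mu_s(z')$ would be affected at first order by the errors of these estimates. We remove this effect by first moving the two points towards each other. Put $\vartheta=C_0\sqrt\Lambda$.

\begin{lemma}\label{test}
Let $\|z-z'\|>2\rho$, $\mu\in B_z$ and $\mu'\in B_{z'}$. Let $(a,a')$ minimize
\[
h(a,a')+\vartheta Q_z(a-\mu)+\vartheta Q_{z'}(a'-\mu')
\]
over $B_z\times B_{z'}$. Then for every $\lambda\in B_z$,
\[
\E_\lambda\sqrt{p_{a'}/p_a}\le1-\tfrac12h^2(a,a')+8\vartheta^2Q_z(\lambda-\mu)^2 .
\]
\end{lemma}

\begin{proof}
Write $h=h(a,a')>0$, $f=\sqrt{p_{a'}/p_a}$ and $\xi=\lambda-a$. The derivative of $h$ with respect to $a$ in the direction $\xi$ is $-\E_a[\langle g_a,\xi\rangle f]/(4h)$. First order optimality on the convex set $B_z$ gives
\[
\E_a[\langle g_a,\xi\rangle f]\le8h\vartheta\langle a-\mu,I(z)^{1/2}\xi\rangle\le4h\vartheta\big(Q_z(\lambda-\mu)-Q_z(\xi)\big).
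\]
Since $\E_ar_{a,\lambda}=0$ and $\E_a(f-1)^2=2h^2$, inequality \eqref{flat} gives $\E_a[r_{a,\lambda}f]\le\sqrt2h\vartheta Q_z(\xi)$. Therefore
\[
\E_\lambda f=\E_a\big[(1+\langle g_a,\xi\rangle+r_{a,\lambda})f\big]\le1-h^2+4h\vartheta Q_z(\lambda-\mu),
\]
and it remains to use $4hx\le h^2/2+8x^2$.
\end{proof}

We can now define the filter. Let $\mathcal Z$ be a fixed maximal $(\rho/2)$-separated subset of $\R^d$. Take $z,z'\in\mathcal Z$ with $\|z-z'\|>2\rho$. For each $s$ in class $0$, let $(a_s,a_s')$ be the pair of Lemma \ref{test} for $\mu_s(z)$ and $\mu_s(z')$, chosen measurably and once for each unordered pair $\{z,z'\}$. Set
\[
S(z,z')=\frac12\sum_{s\text{ in class }0}\ln\frac{p_{a_s'}(X_s)}{p_{a_s}(X_s)},
\]
and set $S(z,z')=0$ if $\|z-z'\|\le2\rho$. Then $S(z',z)=-S(z,z')$. Let
\[
\rho_0^2=\kappa\min\{1,\kappa\varpi\},\qquad\hat{\mathcal Z}=\{z\in\mathcal Z:\|z-\tilde\lambda\|\le\rho_0+\rho/2\}.
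\]
The estimate $\hat\lambda_t$ is a minimizer over $z\in\hat{\mathcal Z}$ of $\max_{z'\in\hat{\mathcal Z}}S(z,z')$.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix $z^*\in\mathcal Z$ within $\rho/2$ of $\lambda_t^*$. The path stays in $B_{z^*}$ during $W$. Let $\mathcal Z_0$ be the deterministic set of points of $\mathcal Z$ within $2\rho_0+\rho/2$ of $\lambda_t^*$. The definition of $N$ gives $\rho\ge c\min\{\Lambda^{-3/2},\sqrt\varpi\}$, so $\rho_0/\rho\le C\kappa\Lambda^{3/2}$. Comparing volumes, we get $\ln|\mathcal Z_0|\le Cd\Lambda$. Put
\[
\Delta(z)=1-\exp\Big(-\frac\gamma8(\|z-z^*\|-2\rho)_+^2\Big),\qquad
\Gamma=\ln\sum_{z\in\mathcal Z_0}e^{S(z^*,z)+N\Delta(z)}\ge0 .
\]
Condition on the classes other than class $0$. By Lemma \ref{test} and \eqref{aff}, each term of the last sum has conditional mean at most $\exp(8\vartheta^2\sum_sQ_{z^*}(\lambda_s^*-\mu_s(z^*))^2)$, where $s$ runs over the $2N$ times of class $0$. Jensen's inequality, Lemma \ref{local} and $\Lambda\rho^2\le1$ give
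\begin{equation}\label{Gam}
\E\Gamma\le Cd\Lambda+CN\Lambda\Big(\gamma\rho^4+\frac{\rho^2d}N\Big)\le C(d\Lambda+N\gamma\rho^2).
\end{equation}

Suppose that $\|\tilde\lambda-\lambda_t^*\|\le\rho_0$. Then $z^*\in\hat{\mathcal Z}\subset\mathcal Z_0$, and
\[
N\Delta(\hat\lambda_t)-\Gamma\le-S(z^*,\hat\lambda_t)=S(\hat\lambda_t,z^*)\le\max_{z\in\hat{\mathcal Z}}S(z^*,z)\le\Gamma .
\]
Also $\gamma(\|\hat\lambda_t-z^*\|-2\rho)_+^2\le4\gamma\rho_0^2\le4$, so $\Delta(\hat\lambda_t)$ is at least a constant times this quantity. Hence $\gamma\|\hat\lambda_t-\lambda_t^*\|^2\le C(\gamma\rho^2+\Gamma/N)$.

If instead $\|\tilde\lambda-\lambda_t^*\|>\rho_0$, then $\|\hat\lambda_t-\lambda_t^*\|\le2\|\tilde\lambda-\lambda_t^*\|+\rho$. By \eqref{pilot} and \eqref{small},
\[
\E\big[\gamma\|\tilde\lambda-\lambda_t^*\|^2;\ \|\tilde\lambda-\lambda_t^*\|>\rho_0\big]
\le\frac{C\varpi^2}{\gamma\rho_0^2}\le C(\varpi^2+\gamma\varpi)\le C\Lambda\big(d\varepsilon+(d\varepsilon\sqrt\gamma)^{2/3}\big).
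\]
Combining the two cases with \eqref{Gam} and \eqref{sizes}, we obtain
\[
\gamma\,\E\|\hat\lambda_t-\lambda_t^*\|^2\le C\Lambda^{7/2}\big(d\varepsilon+(d\varepsilon\sqrt\gamma)^{2/3}\big).
\]
Under \eqref{small} the last bracket is at most twice the quantity \eqref{target}.
\end{proof}

\subsection{The lower bound}

Of the earlier notation we keep only $\gamma$, $\kappa$ and $\varepsilon$. We use random paths made of independent episodes. Suppose that, for a given filter and at one fixed time in every episode, the loss truncated at a fixed level has mean at least $b$. By the reverse Fatou lemma, some realization of the path then has $\limsup_t\gamma\,\E\|\hat\lambda_t-\lambda_t^*\|^2\ge b$.

\emph{Step 1: the Gaussian term.} This step is classical. Take $X_t\sim\mathcal N(\lambda_t^*,\gamma^{-1}I_d)$ and $n=\lceil(d/(\gamma\varepsilon^2))^{1/3}\rceil$. In each episode every coordinate moves linearly in $n$ steps from $0$ to $\pm(n\gamma)^{-1/2}$, with independent fair signs, and then returns. The speed is at most $\varepsilon$. At the peak, each sign is estimated wrongly with probability at least $\mathbb P(\mathcal N(0,1)>1)$. Hence
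\begin{equation}\label{gauss}
\ell\mathcal R\ge cd/n\ge c\min\{d,(d\varepsilon\sqrt\gamma)^{2/3}\}.
\end{equation}
In view of \eqref{target}, it remains to show that
\begin{equation}\label{goal}
\ell\mathcal R\ge c(\ln2d\kappa)^{-5}\chi,\qquad\chi:=\min\{d\varepsilon,(d\varepsilon)^{2/3},d\}.
\end{equation}
Let $J=c_2\min\{1,d\varepsilon\}$, with a small constant $c_2\le1/2$. If $\gamma>J/50$, then $\chi\le C\min\{d,(d\varepsilon\sqrt\gamma)^{2/3}\}$ and \eqref{gauss} suffices. So we assume $\gamma\le J/50$.

\emph{Step 2: the model.} Put $G=\max\{1,\lfloor\chi/4\rfloor\}$ and $k=\lfloor d/(2G)\rfloor-1$. Since $d\ge4$,
\begin{equation}\label{counts}
k\ge\max\Big\{1,\frac d{6G}\Big\},\qquad GJ\ge\frac{c_2\chi}8,\qquad G^{3/2}J\le c_2d\varepsilon .
\end{equation}
The model is a product of $G$ copies of a model with $2k+2$ parameters. Any remaining coordinates are observed in standard Gaussian noise and are kept at $0$. With a small constant $c_3$ and a large constant $C_1$, set
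\begin{gather*}
M=\lceil C_1\ln2d\kappa\rceil,\qquad\tau=\lceil kM/J\rceil,\qquad S=\lceil\sqrt\kappa\rceil,\\
D=c_3/M,\qquad\delta=D/\sqrt k,\qquad\beta=c_3/\sqrt M,\qquad a=5/\sqrt J .
\end{gather*}

The parameter of one copy is $(\theta,v)$, where $v=(v_0,y^0,y^1)\in\R\times\R^k\times\R^k$. Write $u=\sqrt\gamma\theta$ and $w=au$. The sign of $\theta$ is what we shall hide. The coordinate $v_0$ acts as a clock. The vectors $y^0$ and $y^1$ take turns: one of them masks $\theta$ while the other moves to a new random position.

Fix a smooth $\omega\ge0$, supported in $[-3/4,3/4]$, with $\sum_{j\in\mathbb Z}\omega(\cdot-j)=1$. Let $\eta_j=\mathrm{dist}(j,2S\mathbb Z)/S\in[0,1]$ and
\[
\psi(v)=\beta\delta^2\sum_{j\in\mathbb Z}\eta_j\,\omega(v_0/D-j)\sum_{i=1}^k\cos\big(y_i^{\,j\bmod2}/\delta\big).
\]
Since $k\delta^2=D^2$,
\begin{equation}\label{psi}
|\psi|\le\beta D^2,\qquad\|\nabla\psi\|\le C\beta D,\qquad\|\nabla^2\psi\|\le C\beta .
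\end{equation}
Let $T$ be a smooth function with $T(x)=x$ for $|x|\le\sqrt M$, and with $|T|\le2\sqrt M$, $|T'|\le1$ and $|T''|\le1$. Let $\phi$ be the standard normal density and $\Psi(x)=\ln\int e^{xT}\phi$. Then $|\Psi'|\le2\sqrt M$ and $0\le\Psi''\le4M$.

An observation is a triple $(\iota,U,Y)$ with $\iota\in\{0,1\}$ and
\[
\mathbb P(\iota=0)=f(u):=(1-J)e^{-u^2/2}.
\]
Given $\iota$, the variables $U$ and $Y$ are independent, with the following laws.
\begin{itemize}
\item If $\iota=0$, then $U\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(v,\gamma^{-1}I)$.
\item If $\iota=1$, then $Y\sim\mathcal N(v,2I)$ and $U$ has density
\[
x\mapsto\phi(x-w)\exp\big(\psi(v)T(x-w)-\Psi(\psi(v))\big).
\]
\end{itemize}
To obtain a positive Lebesgue density, record $\iota$ as the sign attached to an independent half-normal variable.

We check Assumption \ref{curv}. If $\iota=0$, the Hessian of the negative log-likelihood is $\gamma I$. If $\iota=1$, the negative log-likelihood is, up to a constant,
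\[
\tfrac12(U-w)^2+\tfrac14\|Y-v\|^2-\ln(1-f(u))+\big[\Psi(\psi)-\psi\,T(U-w)\big].
\]
From $1-f\ge J$, $|f''|\le1$ and $(f')^2\le2(1-f)$, the third term has second derivative in $u$ at most $3/J$ in absolute value. In the variable $w$ this becomes $3/25<1/8$. By \eqref{psi}, the Hessian of the bracket in $(w,v)$ has norm at most $Cc_3\le1/8$. The full Hessian in $(w,v)$ thus lies between $\mathrm{diag}(\frac34,\frac14I)$ and $\mathrm{diag}(\frac54,\frac34I)$. Now $w=a\sqrt\gamma\theta$ and $25\gamma\le a^2\gamma\le1/2$. Hence the Hessian in $(\theta,v)$ lies between $\gamma I$ and $I$.

\emph{Step 3: the paths.} The copies evolve independently, so we describe one. Episode $e\in\mathbb Z$ consists of the indices $2S(e-1)<j<2Se$ and carries an independent fair sign $\sigma_e$. For $j$ in episode $e$ put $\sigma(j)=\sigma_e$ and $\alpha_{j,i}=\pi\delta n_{j,i}$, $1\le i\le k$. Given the signs, the $n_{j,i}$ are independent $\mathrm{Bin}(M,1/2)$ variables conditioned on $(-1)^{n_{j,i}}=-\sigma_e$. For $j\in2S\mathbb Z$ put $\sigma(j)=0$ and $\alpha_j=0$.

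Let $y^{\,j\bmod2}(t)=\alpha_j$ when $|t/\tau-j|\le3/4$, and interpolate linearly in the gaps. With $r=\beta D^2/a$, let
\[
v_0(t)=\frac{Dt}\tau,\qquad u(t)=r\sum_j\sigma(j)\eta_j\,\omega(t/\tau-j).
\]
Whenever the $j$-th term of $\psi(v(t))$ is present, all its cosines equal $-\sigma(j)$. Therefore
\begin{equation}\label{mask}
\psi(v(t))=-w(t)\qquad\text{for all }t .
\end{equation}

The clock has speed $D/\tau$, and $y^0,y^1$ have speed at most $2\pi DM/\tau$. Consecutive values of $\sigma(j)\eta_j$ differ by at most $1/S$, so $\theta$ has speed at most $Cr\sqrt\kappa/(S\tau)$. By \eqref{counts}, the speed of the whole path is at most
\[
\frac{C\sqrt G}\tau\le\frac{CG^{3/2}J}d\le Cc_2\varepsilon .
\]
Here $C$ does not depend on $c_2$, so Assumption \ref{drift} holds if $c_2$ is small.

\emph{Step 4: the signs cannot be detected.} Fix a copy and an episode $e$, and reveal the random variables that define all other copies and episodes. We show that the laws of the data given $\sigma_e=1$ and given $\sigma_e=-1$ are within $1/2$ in total variation. The episode affects only the times in the sets $W_j=\{t:|t/\tau-j|\le5/4\}$, with $j$ in the episode. There are fewer than $2S$ such sets, each with at most $3\tau$ elements.

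The value $|u(t)|$ does not depend on the signs, so neither does the law of the indicators $\iota_t$. Also $\mathbb P(\iota_t=1)\le J+r^2/2\le2J$ and $\tau J\le2kM$. By the Chernoff bound, except with probability $2Se^{-M}$, every $W_j$ contains at most $40kM$ times with $\iota_t=1$. We condition on indicators with this property.

By \eqref{mask}, when $\iota_t=1$ the density of $U_t$ is proportional to $\phi$ on the interval $|x-w(t)|\le\sqrt M$. Since $|w(t)|\sqrt M\le1$, both densities give mass at most $Ce^{-M/4}$ to the complement. Replacing these $U_t$, for $t\in\bigcup_jW_j$, by independent standard normal variables therefore changes either law by at most $CSkMe^{-M/4}$.

After this replacement, only the $Y_t$ carry information on $\sigma_e$. Each coordinate of $y^0(t)$ or $y^1(t)$ is a known term plus $\sum_j\varphi_j(t)\alpha_{j,i}$, where $j$ runs over the indices of one parity in the episode. The weights satisfy $\varphi_j\ge0$ and $\sum_j\varphi_j\le1$, and $\varphi_j$ vanishes outside $W_j$. Let $\varkappa_t\in\{\gamma,1/2\}$ be the precision of $Y_t$. By Jensen's inequality, the information matrix for $(\alpha_{j,i})_j$ satisfies
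\[
\sum_t\varkappa_t\varphi(t)\varphi(t)^\top\preceq\mathrm{diag}\Big(\sum_t\varkappa_t\varphi_j(t)\Big)\preceq(20kM+3\tau\gamma)I\preceq26kM\,I .
\]
Hence the $Y_t$ can be simulated, by a linear map and added Gaussian noise, from independent observations $\alpha_{j,i}+\mathcal N(0,\varsigma^2)$ with $\varsigma^2=1/(26kM)$.

For one such observation, the difference of the two densities is, up to sign, $2^{1-M}$ times an $M$-th finite difference with step $\pi\delta$ of the $\mathcal N(0,\varsigma^2)$ density. By the Hermite polynomial formula, $\|\phi^{(M)}\|_1\le\sqrt{M!}\le M^{M/2}$. The total variation distance is thus at most
\[
\Big(\frac{\pi\delta\sqrt M}{2\varsigma}\Big)^M=\Big(\frac{\pi c_3\sqrt{26}}2\Big)^M\le2^{-M}.
\]
Altogether, the distance between the two laws of the data is at most
\[
2Se^{-M}+CSkMe^{-M/4}+2Sk\,2^{-M},
\]
which is below $1/2$ if $C_1$ is large.

\emph{Step 5: conclusion.} At time $(2e-1)S\tau$ every copy has $u=\sigma_er$, with its own sign. By Step 4, any filter gets the sign of each copy wrong with probability at least $1/4$. Every wrong sign adds at least $r^2$ to $\gamma\|\hat\lambda_t-\lambda_t^*\|^2$. The loss truncated at $Gr^2$ therefore has mean at least
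\[
\frac{Gr^2}4=\frac{c_3^6\,GJ}{100M^5}\ge\frac{c\,\chi}{(\ln2d\kappa)^5},
\]
where we used \eqref{counts}. This proves \eqref{goal}, and with it Theorem \ref{main}(b). \qed

\end{document}
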